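# Undecidability of Monomial and Linear Arithmetic Constraints with a Single Opposite Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the non-negative integers, linear arithmetic extended by inequalities $x\ge y^n$ has its satisfiability problem in NP, and so does the extension by inequalities $x\le y^n$. We ask what happens when exactly one inequality points the other way. We show that linear inequalities, convex atoms $x_i\ge x_j^2$ and a single atom $x\le y^2$ existentially define every recursively enumerable set. The same holds for linear formulae, non-convex atoms $x_i\le x_j^2$ and a single atom $x\ge y^{32}$. It follows that entailment and equivalence are undecidable within each of the two NP classes, with exponent 2 in the first and exponents 2 and 32 in the second.

## 1 Introduction

Reasoning about the cardinalities of function images leads to linear integer arithmetic extended with polynomial inequalities [8, 15]. Raya, Hamza and Kunčak [15] identified two such extensions whose satisfiability problem is in NP. *More-than-monomial* constraints add atoms $x\ge y^n$, and *less-than-monomial* constraints add atoms $x\le y^n$. Cantone [5] has since shown that atoms $x\le yz$ make the problem NEXPTIME-complete. The two directions cannot be mixed freely, because together they define squaring [15, Corollary 1].

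**Opposite inequalities.** The undecidability argument for mixed constraints spends one atom of each direction on every squaring in a Diophantine equation. It says nothing about constraints in which all atoms but one point the same way. Yet this is the case needed to decide whether a constraint $\Phi$ entails another constraint $\Psi$ of the same class. Since $\Psi$ is a conjunction, its atoms can be negated one at a time, and each test involves at most one opposite atom. One might therefore hope that entailment is in coNP.

We show that one opposite atom already gives the full strength of Hilbert's tenth problem. Every recursively enumerable (r.e.) set is the projection of the solution set of each of the following:

- linear inequalities, atoms $x_i\ge x_j^2$, and one atom $x\le y^2$ (Theorem 4);
- a linear formula, atoms $x_i\le x_j^2$, and one atom $x\ge y^{32}$ (Theorem 3).

The first result is optimal both in the number of opposite atoms and in the exponents. The second is optimal in the number of opposite atoms; we do not settle the exponents from 2 to 31. Entailment and equivalence are consequently undecidable in both classes of [15].

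**Reverse convex integer programming.** Jeroslow [11] proved that integer programming with quadratic constraints is undecidable. Feasibility is in NP when all the quadratic constraints are convex [17], and also when there is only one quadratic inequality [6]. Hildebrand and Göß [10] study the complexity of integer programs with reverse convex constraints.

Equations $x_i=y_i^2$ are easily replaced by convex atoms and the single reverse convex inequality $\sum_i x_i\le\sum_i y_i^2$. That inequality, however, has one non-convex direction for each squaring. In Theorem 4 the whole system has one non-convex direction, and fixing $y$ leaves a convex quadratic system. The theorem is thus an undecidability counterpart of the NP-hardness of quadratic programming with one negative eigenvalue [14]. We know of no earlier undecidability result for either class of [15] with a single opposite atom.

**Arithmetic with one non-linear parameter.** An opposite atom makes some powers of one number $t$ exact, and these allow a limited multiplication by $t$. This is not enough, since Presburger arithmetic with multiplication by one parameter is decidable [4, 12]. We use two further steps.

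First, the remaining atoms can force irrational coefficients $\sqrt[3]{p}$. For each prime $p$, we turn the fractional part of $t\sqrt[3]{p}$ into one exact squaring of an arbitrary integer. Convex inequalities over $\mathbb Q$ having only irrational solutions appear in [3, 16]. Storing many unknowns in the fractional parts of multiples of one integer underlies the undecidability theorem of Adamczewski and Konieczny for generalised polynomials [1]. In their setting multiplication is given, whereas here it has to be constructed.

Second, in the convex case we simulate an opposite atom of large exponent by an opposite square, using the units of $\mathbb Z[\sqrt[3]2]$. Here we deduce equalities from a congruence and a bound on the norm, a standard device in work on Hilbert's tenth problem for number rings [7]. We also use the elementary fact that a tight sum of inequalities makes every summand tight, as does [5].

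**Organization of the paper.** Section 2 fixes notation and builds systems for approximate multiplication and for inequalities with irrational coefficients. Section 3 treats one opposite atom of exponent 32, in both directions. Section 4 lowers the exponent to 2 when the other atoms are convex. Section 5 derives the consequences for entailment and for sets with function images. Section 6 concludes.

## 2 Background and Basic Constructions

### 2.1 Definitions and known facts

**Families of constraints.** A *linear formula* is a Boolean combination of linear inequalities with integer coefficients, in variables ranging over $\mathbb N=\{0,1,\dots\}$. Following [15], a *more-than-monomial* constraint is a conjunction of a linear formula and atoms $x\ge y^n$. A *less-than-monomial* constraint has atoms $x\le y^n$ instead.

**Definition 1.** A *convex system* is a conjunction of linear inequalities and atoms $x\ge y^2$. A *reverse system* is a conjunction of a linear formula and atoms $x\le y^2$. Both are called *one-sided*. An *opposite atom* of exponent $n$ is $x\le y^n$ in the convex case and $x\ge y^n$ in the reverse case.

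When we assert the existence of a one-sided system, we mean that one exists in each direction. A system *holds* for given values of its displayed arguments if the remaining variables can be assigned so as to satisfy it. It *defines* the set of such values. Each use of a system has its own fresh auxiliary variables.

We freely use variables over $\mathbb Z$, written as differences, and congruences modulo constants. For integer linear terms $U,L$, the notation
$$U\succeq L^2$$
means $U\ge L^2$ in the convex case and $U\le L^2$ in the reverse case. With fresh $u,v\in\mathbb N$, it is expressed respectively by
$$-v\le L\le v\ \wedge\ U\ge u\ \wedge\ u\ge v^2,\qquad\quad (v=L\vee v=-L)\ \wedge\ U\le u\ \wedge\ u\le v^2 .$$

**Diophantine sets and density.** We rely on two classical theorems.

**Theorem 1 (Davis, Putnam, Robinson, Matiyasevich [13]).** *Every r.e. set $R\subseteq\mathbb N^k$ is the projection of the set of solutions in $\mathbb N$ of finitely many linear equations and equations $u_i=z_i^2$.*

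This form follows from the usual one by naming subterms and using $2ab=(a+b)^2-a^2-b^2$.

**Theorem 2 (Kronecker [9, Chapter XXIII]).** *If the real numbers $1,\theta_1,\dots,\theta_l$ are linearly independent over $\mathbb Q$, then every non-empty open subset of $(\mathbb R/\mathbb Z)^l$ contains $(t\theta_1,\dots,t\theta_l)$ for infinitely many $t\in\mathbb N$.*

The hypothesis holds when the $\theta_i$ are the cube roots of distinct primes [2].

**Pure cubic rings.** We write $A\ll B$ for $A=O(B)$, and $A\asymp B$ when also $B\ll A$. Let $p$ be a prime, $\theta=\sqrt[3]p$ and $\omega=e^{2\pi i/3}$. Implied constants may depend on $p$.

In a system, the real number $\alpha=\alpha_0+\alpha_1\theta+\alpha_2\theta^2\in\mathbb Z[\theta]$ is represented by its three integer coordinates. Put $\|\alpha\|=\max_j|\alpha_j|$. The map
$$\alpha\mapsto\alpha'=\alpha_0+\alpha_1\omega\theta+\alpha_2\omega^2\theta^2$$
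is a ring embedding into $\mathbb C$. From $1+\omega+\omega^2=0$ we obtain
$$3\alpha_j\theta^j=\alpha+2\operatorname{Re}(\omega^{-j}\alpha'),\qquad\text{so that}\qquad \|\alpha\|\asymp\max(|\alpha|,|\alpha'|). \tag{1}$$
We also have $\alpha'=\omega(\alpha_1\theta-\alpha_0)+\omega^2(\alpha_2\theta^2-\alpha_0)$, so
$$|\alpha'|\asymp\max\big(|\alpha_0-\alpha_1\theta|,\ |\alpha_0-\alpha_2\theta^2|\big). \tag{2}$$
The number $\alpha^\#=|\alpha'|^2$ belongs to $\mathbb Z[\theta]$:
$$\alpha^\#=(\alpha_0^2-p\alpha_1\alpha_2)+(p\alpha_2^2-\alpha_0\alpha_1)\theta+(\alpha_1^2-\alpha_0\alpha_2)\theta^2. \tag{3}$$
The *norm* $N(\alpha)=\alpha\alpha^\#=\alpha|\alpha'|^2$ is an integer, and it vanishes only for $\alpha=0$. Applying the embedding to this identity and using (1) gives
$$(\alpha^\#)'=\alpha\,\overline{\alpha'},\qquad \|\alpha^\#\|\asymp\|\alpha\|\,|\alpha'|. \tag{4}$$

### 2.2 Multiplication by Numbers with Known Squares

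If the square of $P$ is known, one-sided atoms can approximate the product of $P$ with a small number. Let $\mathrm{Mul}(P,\hat P,z,w,s)$ be the pair of inequalities
$$\hat P\pm2w+s\ge(P\pm z)^2\quad\text{(convex case)},\qquad \hat P\pm2w\le(P\pm z)^2\quad\text{(reverse case)},$$
where the signs on the two sides agree.

**Lemma 1.** *Suppose that $z^2\le s$. If $\mathrm{Mul}(P,\hat P,z,w,s)$ holds, then $2|w-Pz|\le|\hat P-P^2|+s$. Conversely, it holds if $\hat P=P^2$ and $w=Pz$.*

*Proof.* The convex inequalities say that $2|w-Pz|\le\hat P-P^2+s-z^2$. The reverse inequalities say that $2|w-Pz|\le P^2-\hat P+z^2$. ∎

Two large numbers with known squares allow multiplication by their ratio. If this ratio lies just to one side of an integer $z$, it certifies an opposite inequality for $z$.

**Lemma 2.** *For each $n\ge2$ there is a one-sided system $\mathrm{Pow}_n(P,\hat P,Q,\hat Q,r,s,z,u)$ with the following properties whenever $P,Q\ge1$, $\hat P=P^2$, $\hat Q=Q^2$ and $r^2\le s$.*

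*(a) It implies $u\le z^n$ in the convex case and $u\ge z^n$ in the reverse case.*

*(b) For each integer $z\ge1$ there are reals $\zeta\ge z/2$ and $\varepsilon>0$, independent of $P,Q,r,s$, such that it holds with $u=z^n$ provided that*
$$|P/Q-\zeta|\le\varepsilon,\qquad s\le\varepsilon Q,\qquad r\ge1/\varepsilon .$$

*Proof.* For $\{A,B\}=\{P,Q\}$, let $A\cdot a\prec B\cdot b$ abbreviate
$$\mathrm{Mul}(A,\hat A,a,w_1,s)\ \wedge\ \mathrm{Mul}(B,\hat B,b,w_2,s)\ \wedge\ w_1+s\le w_2 .$$
Suppose that $|a|,|b|\le r$. By Lemma 1, this comparison implies $Aa\le Bb$, and it holds if $Aa+s\le Bb$.

Take variables $u_1=z,\ u_2,\dots,u_n=u$ with $u_j\ge1$ and $2u_j+1\le r$. For $1\le j<n$, impose
$$P\cdot1\prec Q\cdot z,\qquad Q\cdot(2u_{j+1}-1)\prec P\cdot(2u_j)\qquad\text{(convex case)},$$
$$Q\cdot z\prec P\cdot1,\qquad P\cdot(2u_j)\prec Q\cdot(2u_{j+1}+1)\qquad\text{(reverse case)}.$$
In the convex case we get $2u_{j+1}-1\le2zu_j$, and so $u_{j+1}\le zu_j$ by integrality. In the reverse case we get $u_{j+1}\ge zu_j$ in the same way. This proves (a).

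For (b), take $u_j=z^j$. Put $\zeta=z-\frac14z^{1-n}$ in the convex case and $\zeta=z+\frac14z^{1-n}$ in the reverse case. After division by $Q$, each required inequality $Aa+s\le Bb$ is linear in $(P/Q,\,s/Q)$ and holds strictly at $(\zeta,0)$. Any sufficiently small $\varepsilon$ therefore works. ∎

### 2.3 Inequalities with Irrational Coefficients

We now show that one exact square lets us bound the real value of an element of $\mathbb Z[\theta]$. For symmetric matrices, write $\langle G,E\rangle=\operatorname{tr}(GE)$ and $\|E\|=\max_{i,j}|E_{ij}|$.

**Lemma 3.** *Let $G$ be a real positive definite $3\times3$ matrix. There are a finite set $\Lambda\subseteq\mathbb Z^3$ and $\kappa>0$ such that every real symmetric matrix $E$ with $\lambda^TE\lambda\ge0$ for all $\lambda\in\Lambda$ satisfies $\langle G,E\rangle\ge\kappa\|E\|$.*

*Proof.* On the positive semidefinite matrices with $\|E\|=1$, the function $\langle G,E\rangle$ has a positive minimum $2\kappa$. So the compact set $\{E:\|E\|=1,\ \langle G,E\rangle\le\kappa\}$ contains no positive semidefinite matrix. It is therefore covered by the open sets $\{E:\lambda^TE\lambda<0\}$ with $\lambda\in\mathbb Z^3$. Let $\Lambda$ index a finite subcover. The claim follows by homogeneity. ∎

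**Lemma 4.** *For each prime $p$ there are a positive integer $C$ and a one-sided system $\mathrm{Small}(y,Y,s,g,r)$, where $g\in\mathbb Z[\theta]$, with the following properties whenever $y\ge1$, $Y=y^2$ and $\|g\|^2\le s$.*

*(a) It implies $y|g|\le r+Cs$.*

*(b) It holds if $y|g|\le r$, $Cs\le y^2$, and some $\beta\in\mathbb Z[\theta]$ has $\beta_0=y$ and $\|\beta^\#\|\le s$.*

*Proof.* Let $H$ be the matrix of the quadratic form $|\beta'|^2$ in $\mathbf b=(\beta_0,\beta_1,\beta_2)^T$. This form is positive semidefinite, with kernel the line $\beta_0=\beta_1\theta=\beta_2\theta^2$. Hence the matrix $G$ of $|\beta'|^2+\beta_0^2$ is positive definite. Take $\Lambda$ from Lemma 3.

The auxiliary variables are an element $\beta$ with $\beta_0=y$, a symmetric integer matrix $U$ with $U_{00}=Y$, and integers $w_0,w_1,w_2$. The matrix $U$ is a guess for $\mathbf b\mathbf b^T$. We impose:

1. $\lambda^TU\lambda\succeq(\lambda^T\mathbf b)^2$ for all $\lambda\in\Lambda$.
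2. The terms $U_{00}-pU_{12}$, $\ pU_{22}-U_{01}$ and $U_{11}-U_{02}$ lie in $[-s,s]$.
3. $\beta_j\in yI_j$ for $j=1,2$. Here $I_j$ is a closed interval, chosen below, with rational endpoints and with $\theta^{-j}$ in its interior.
4. $\mathrm{Mul}(\beta_0,U_{00},g_0,w_0,s)$, $\ \mathrm{Mul}(\beta_2,U_{22},g_1,w_1,s)$ and $\mathrm{Mul}(\beta_1,U_{11},g_2,w_2,s)$.

Let $E=U-\mathbf b\mathbf b^T$ in the convex case and $E=\mathbf b\mathbf b^T-U$ in the reverse case. Since $E_{00}=0$, condition 1 gives $\|E\|\ll\langle G,E\rangle=\langle H,E\rangle$. By (3) and condition 2, $|\langle H,U\rangle|\ll s$. Therefore
$$\|E\|\ll s+|\beta'|^2 .$$
The coordinates of $\beta^\#$ differ from the terms in condition 2 by $O(\|E\|)$. Using (4) and $\|\beta\|\ge y$, we get
$$y|\beta'|\le C_1\big(s+|\beta'|^2\big)$$
for a constant $C_1>0$ that does not depend on $I_1,I_2$.

By (2), we can choose the intervals so short that condition 3 implies $2C_1|\beta'|\le y$. Then $2C_1|\beta'|^2\le C_1(s+|\beta'|^2)$, and so
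$$|\beta'|^2\le s,\qquad \|E\|\ll s .$$

Put $w=w_0+pw_1+pw_2$. Lemma 1 now gives $w=yg_0+p\beta_2g_1+p\beta_1g_2+O(s)$. By (2), we have $p\beta_2=\theta y+O(\sqrt s)$ and $p\beta_1=\theta^2y+O(\sqrt s)$. As $\|g\|\le\sqrt s$, conditions 1–4 imply
$$|w-yg|\le C_2s \tag{5}$$
for an integer constant $C_2$. We complete the system with the linear condition $|w|\le r+C_2s$. Then (a) holds for any $C\ge2C_2$.

For (b), take the given $\beta$, put $U=\mathbf b\mathbf b^T$, and let the $w_j$ be the exact products. Conditions 1, 2 and 4 hold. By (4), $y|\beta'|\ll s\le y^2/C$, so (2) gives condition 3 once $C$ is large enough. The final condition follows from (5). ∎

## 3 Non-Convex Monomials with One Convex Monomial

In this section we define every r.e. set using one opposite atom of exponent 32. The reverse case is one of our two main results. The proof covers the convex case too, which Section 4 will strengthen.

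Call $\mathbf t=(t,t^2,t^3,\dots,t^{32})$ a *base* if $t\ge2$ is an integer. The opposite atom is used only to obtain a base.

**Lemma 5.** *The set of bases is defined by a one-sided system in $t=t_1,t_2,\dots,t_{32}$ together with the opposite atom comparing $t_{32}$ with $t^{32}$.*

*Proof.* Impose $t\ge2$, and impose $t_{2j}\ge0$ and $t_{2j}\succeq t_j^2$ for $j=1,2,4,8,16$. If one of these five quadratic inequalities were strict, the opposite atom would fail. So $t_j=t^j$ whenever $j$ is a power of two.

If $a,b,a^2,b^2$ are available as variables, then $w=ab$ is equivalent to the pair $a^2+b^2\pm2w\succeq(a\pm b)^2$. We use this to define all powers up to $t^{2^k}$ from $t,t^2,t^4,\dots,t^{2^k}$, by induction on $k$. The case $k=1$ is trivial. For $k>1$, the induction hypothesis applied to $t^2$ gives the even powers. The odd powers $t^{2i+1}=t^i\cdot t^{i+1}$ follow in increasing order, since the squares of both factors are already available. ∎

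For the rest of the section, the powers $t^j$ with $j\le32$ are treated as variables.

**Lemma 6.** *Given a base, a one-sided system defines the relation $b=ta\ \wedge\ |a|\le t^6$.*

*Proof.* Impose $|a|\le t^6$, $|b|\le t^7$ and
$$\mathrm{Mul}(t^{16},t^{32},a,w,t^{14})\ \wedge\ \mathrm{Mul}(t^{15},t^{30},b,w,t^{14}).$$
By Lemma 1, $t^{15}|b-ta|\le t^{14}$, so $b=ta$. For the converse, take $w=t^{16}a$. ∎

**Lemma 7.** *For each prime $p$ there is a positive integer $K$ with the following property. For each positive integer $D$ there is a one-sided system $\mathrm{Near}(\mathbf t,g)$ which, given a base, implies $|g|\le1/4$, and which holds whenever $|g|\le1/K$, $\|g\|\le Dt^6$ and $t\ge K^2D^2$.*

*Proof.* For any $y\ge1$, let $\beta_j$ be the integer nearest to $y\theta^{-j}$. By (2) and (4), $\|\beta^\#\|\le C_3y$ for a positive integer constant $C_3$. Put $K=4(1+CC_3)$, with $C$ as in Lemma 4. The system is
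$$t\ge K^2D^2\ \wedge\ \|g\|\le Dt^6\ \wedge\ \mathrm{Small}(t^{13},\,t^{26},\,C_3t^{13},\,Kg,\,t^{13}).$$
The first two conjuncts give $\|Kg\|^2\le t^{13}$ and $CC_3t^{13}\le t^{26}$. Lemma 4(a) then yields $K|g|\le1+CC_3$, that is, $|g|\le1/4$. The second assertion follows from Lemma 4(b). ∎

The next lemma obtains one exact squaring from each prime. It is sound for every base, and it is complete for a given $z$ when the fractional part of $\theta t$ is suitably placed.

**Lemma 8.** *For each prime $p$ there is a one-sided system $\mathrm{Sq}_p(\mathbf t,z,u)$ such that, given a base:*

*(a) it implies $u=z^2$;*

*(b) for each $z\in\mathbb N$ there is a non-empty open set $J\subseteq\mathbb R/\mathbb Z$ such that $\mathrm{Sq}_p(\mathbf t,z,z^2)$ holds for all sufficiently large $t$ with $\theta t\bmod1\in J$.*

*Proof.* We build the system in three steps.

1) *Powers of an integer near $\theta t$.* Take variables $B_0=1,\ B_1=B,\ B_2,\dots,B_6$. Repeated use of Lemma 6 provides variables equal to $t^iB_j$ for $i+j\le6$. The coordinates of
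$$g^{(j)}=\sum_{i=0}^j\binom ji(-\theta t)^{j-i}B_i\qquad(1\le j\le6)$$
are integer linear terms in these variables. Impose $\mathrm{Near}(\mathbf t,g^{(j)})$ for each $j$.

Put $\xi=B-\theta t=g^{(1)}$, so that $|\xi|\le1/4$. If $B_i=B^i$ for all $i<j$, then $g^{(j)}=\xi^j+(B_j-B^j)$, and hence $|B_j-B^j|\le1/2$. By induction, every solution has $B_j=B^j$ for all $j$.

Conversely, suppose that $|B-\theta t|\le1/K$, and set $B_j=B^j$. Then $|g^{(j)}|=|\xi|^j\le1/K$. Also $\|g^{(j)}\|\le Dt^6$ for an integer $D$ depending only on $p$, and this is the $D$ we use in Lemma 7. All numbers multiplied by $t$ are $O(t^5)$. So the constraints of this step hold for large $t$.

2) *Two numbers with known squares.* The integer $a=B_3-pt^3$ and its square $B_6-2pt^3B_3+p^2t^6$ are linear terms in our variables. Three more uses of Lemma 6 give $Q=ta$ and $\hat Q=t^2a^2$. Since
$$a=(\theta t+\xi)^3-pt^3=3\theta^2\xi t^2+O(t),$$
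the numbers multiplied by $t$ are again $O(t^5)$. Impose $Q\ge1$, and put $P=t^3$ and $\hat P=t^6$. Then
$$Q/P=3\theta^2\xi+O(1/t). \tag{6}$$

3) *The squaring.* Put $\tilde z=z+K$ and $\tilde u=u+2Kz+K^2$. Impose
$$\tilde u\succeq\tilde z^2\ \wedge\ \mathrm{Pow}_2(P,\hat P,Q,\hat Q,t,t^2,\tilde z,\tilde u).$$
By Lemma 2(a), $\tilde u=\tilde z^2$, that is, $u=z^2$. This proves (a).

For (b), let $\zeta,\varepsilon$ be given by Lemma 2(b) for $\tilde z$. As $\zeta\ge K/2$, the number $\xi_0=1/(3\theta^2\zeta)$ lies in $(0,1/K)$. Let $I$ be a sufficiently short open interval around $\xi_0$. By (6), for $\xi\in I$ and large $t$ we have $|P/Q-\zeta|\le\varepsilon$, $t^2\le\varepsilon Q$ and $t\ge1/\varepsilon$. All the constraints then hold. An integer $B$ with $B-\theta t\in I$ exists whenever $\theta t\bmod 1$ lies in $J=-I\bmod1$. ∎

**Theorem 3.** *Every r.e. set $R\subseteq\mathbb N^k$ is defined by a reverse system together with one atom $x\ge y^{32}$. It is also defined by a convex system together with one atom $x\le y^{32}$.*

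*Proof.* Represent $R$ as in Theorem 1, with equations $u_i=z_i^2$ for $1\le i\le l$. Choose distinct primes $p_1,\dots,p_l$. Add one base $\mathbf t$ by Lemma 5, and replace the $i$-th of these equations by $\mathrm{Sq}_{p_i}(\mathbf t,z_i,u_i)$.

By Lemma 8(a), every solution of the new constraint satisfies the original equations. Conversely, fix a solution of the original equations, and let $J_i$ be the open set given by Lemma 8(b) for $p_i$ and $z_i$. By Theorem 2 there are arbitrarily large $t$ with $t\sqrt[3]{p_i}\bmod1\in J_i$ for all $i$. For a large enough such $t$, all $l$ systems hold over the same base. ∎

## 4 Convex Monomials with One Non-Convex Square

All systems in this section are convex. We replace the opposite atom of exponent 32 by an opposite square. By Lemma 2, it suffices to produce two large numbers with exact squares whose ratio is close to a prescribed real number.

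We take two coordinates of a small unit $\delta$ of $\mathbb Z[\sqrt[3]2]$. Their squares are linear in the coordinates of $\delta^2$ and $\delta^\#$. These two elements can in turn be recognised from size bounds and a congruence alone.

**Lemma 9.** *There is a convex system $\mathrm{Unit}(y,Y,P,\hat P,Q,\hat Q)$ such that:*

*(a) if $Y=y^2$, it implies $\hat P=P^2$ and $\hat Q=Q^2$;*

*(b) for every real $\zeta>0$, it has a sequence of solutions with $Y=y^2$, $Q\to+\infty$ and $P/Q\to\zeta$.*

*Proof.* Let $p=2$. Impose $y\ge1$, assume that $Y=y^2$, and let $T$ denote the real number $y^{1/8}\ge1$.

1) *Bounds by fractional powers of $y$.* Take $r_1,r_2,r_4,r_6,r_7\in\mathbb N$ with
$$r_4^2\le y,\qquad r_2^2\le r_4,\qquad r_1^2\le r_2,$$
$$r_6^2+(y-r_4)^2\le Y,\qquad r_7^2+(y-r_6)^2\le Y .$$
This becomes a convex system once each square in a sum is bounded by its own variable. The last two inequalities read $r_6^2\le2yr_4-r_4^2$ and $r_7^2\le2yr_6-r_6^2$. So every solution has $r_j\le2T^j$. If $y$ is large and $r_4,r_2,r_1,r_6,r_7$ are chosen maximal in this order, then $r_j\ge T^j/2$.

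2) *Three elements of prescribed size.* Let $D$ be a positive integer, fixed in step 3, and put $s=D^2r_4$. Take variables $\delta,\mu,\gamma\in\mathbb Z[\theta]$ with
$$\|\delta\|\le Dr_1,\qquad\|\mu\|\le Dr_2,\qquad\|\gamma\|\le Dr_2 .$$
Impose $\mathrm{Small}(y,Y,s,g,r)$ for the four pairs
$$(g,r)=(\delta,\,Dr_6),\quad(\mu,\,Dr_4),\quad(\gamma_0-\gamma_1\theta,\,Dr_7),\quad(\gamma_0-\gamma_2\theta^2,\,Dr_7).$$
In each case $\|g\|^2\le D^2r_2^2\le s$. By Lemma 4(a), (1) and (2), every solution satisfies
$$\begin{aligned}|\delta|&\ll T^{-2},&\quad|\mu|&\ll T^{-4},&\quad|\gamma|&\ll T^{2},\\ |\delta'|&\ll T,&|\mu'|&\ll T^{2},&|\gamma'|&\ll T^{-1},\end{aligned}\tag{7}$$
with constants depending only on $D$.

3) *The intended solutions.* The number $\eta=1+\theta+\theta^2$ is a unit of norm 1, with inverse $\theta-1$. Thus $|\eta'|=\eta^{-1/2}$. For $m\ge1$, put
$$\beta=\eta^{4m},\qquad y=\beta_0,\qquad\delta=\eta^{-m},\qquad\mu=\eta^{-2m}=\delta^2,\qquad\gamma=\eta^m=\delta^\# .$$
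By (1), $y\asymp\eta^{4m}$, so $T\asymp\eta^{m/2}$. These values therefore satisfy (7) with absolute constants. Moreover, $\|\beta^\#\|=\|\eta^{-4m}\|\ll T^4$.

Choose the $r_j$ maximal. By (1), (2) and Lemma 4(b), there is a $D$ for which these values satisfy the constraints of step 2 for all large $m$. We fix this $D$.

4) *Exactness.* Consider an arbitrary solution of the constraints so far. By (4) and (7),
$$|N(\mu-\delta^2)|\le\big(|\mu|+|\delta|^2\big)\big(|\mu'|+|\delta'|^2\big)^2\ll T^{-4}\cdot T^4=1,$$
$$|N(\gamma-\delta^\#)|\le\big(|\gamma|+|\delta'|^2\big)\big(|\gamma'|+|\delta||\delta'|\big)^2\ll T^{2}\cdot T^{-2}=1 .$$
Fix an integer $q\ge2$ whose cube exceeds both of these bounds, and impose
$$\delta\equiv\mu\equiv\gamma\equiv1\pmod{q\mathbb Z[\theta]} .$$
Then $\mu-\delta^2$ lies in $q\mathbb Z[\theta]$, and by (3) so does $\gamma-\delta^\#$. Their norms are multiples of $q^3$, so both norms vanish. Hence $\mu=\delta^2$ and $\gamma=\delta^\#$. In coordinates,
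$$\mu_0=\delta_0^2+4\delta_1\delta_2,\quad\gamma_0=\delta_0^2-2\delta_1\delta_2,\quad\mu_2=\delta_1^2+2\delta_0\delta_2,\quad\gamma_2=\delta_1^2-\delta_0\delta_2 .$$
We complete the system with the linear equations
$$P=\delta_0,\qquad Q=\delta_1,\qquad3\hat P=\mu_0+2\gamma_0,\qquad3\hat Q=\mu_2+2\gamma_2 .$$
This proves (a).

5) *Density of the ratios.* Let $h$ be the order of $\eta$ in the unit group of the finite ring $\mathbb Z[\theta]/q\mathbb Z[\theta]$. The values in step 3 give a solution of the whole system for every large multiple $m$ of $h$.

Write $(\eta^{-1})'=\eta^{1/2}e^{i\varphi}$. We claim that $\varphi/\pi$ is irrational. The imaginary part of $\alpha'$ is $\frac{\sqrt3}2(\alpha_1\theta-\alpha_2\theta^2)$, which vanishes only if $\alpha_1=\alpha_2=0$. All coordinates of a positive power of $\eta$ are positive. So no positive power of $\eta'$ is real, which proves the claim.

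By (1),
$$(P,\theta Q)=\tfrac23\,\eta^{m/2}\big(\cos m\varphi,\ \cos(m\varphi-2\pi/3)\big)+o(1).$$
The curve $\psi\mapsto(\cos\psi,\cos(\psi-2\pi/3))$ is an ellipse centred at the origin. It meets the ray through $(\zeta,\theta)$ at some parameter $\psi_0$. By Theorem 2, there are multiples $m\to\infty$ of $h$ with $m\varphi\to\psi_0$ modulo $2\pi$. Along them, $Q\to+\infty$ and $P/Q\to\zeta$. ∎

**Theorem 4.** *Every r.e. set $R\subseteq\mathbb N^k$ is defined by a conjunction of linear inequalities, atoms $x_i\ge x_j^2$, and a single atom $Y\le y^2$.*

*Proof.* Start from the convex definition of $R$ in Theorem 3. Its only opposite atom is $t_{32}\le t^{32}$. Using fresh variables, replace this atom by $Y\le y^2$ together with the convex system
$$Y\ge y^2\ \wedge\ \mathrm{Unit}(y,Y,P,\hat P,Q,\hat Q)\ \wedge\ P\ge1\ \wedge\ Q\ge1\ \wedge\ s\ge r^2\ \wedge\ \mathrm{Pow}_{32}(P,\hat P,Q,\hat Q,r,s,t,t_{32}).$$
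Every solution has $Y=y^2$. By Lemmas 9(a) and 2(a), it satisfies the deleted atom.

Conversely, a solution of the old constraint has $t\ge2$ and $t_{32}=t^{32}$. Take $\zeta,\varepsilon$ from Lemma 2(b) for $z=t$, and put $r=\lceil1/\varepsilon\rceil$ and $s=r^2$. Lemma 9(b) supplies a solution of $\mathrm{Unit}$ with $Y=y^2$, $P,Q\ge1$, $|P/Q-\zeta|\le\varepsilon$ and $s\le\varepsilon Q$. Then $\mathrm{Pow}_{32}$ holds. ∎

## 5 Logical Consequences

Fix an r.e.-complete set $R\subseteq\mathbb N$. Theorems 3 and 4 provide fixed constraints defining $R$ in a variable $x_1$. To ask whether $a\in R$, we add the equation $x_1=a$. The reductions below therefore never need to compute the constants chosen in the proofs.

**Corollary 1.** *Satisfiability is undecidable for each of the following classes, even when the linear part is a system $A\mathbf x=\mathbf b$:*

1. *for any fixed $n\ge2$, more-than-monomial constraints with exponents at most $n$, conjoined with one atom $x\le y^n$;*
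2. *for any fixed $n\ge32$, less-than-monomial constraints with exponents at most $n$, conjoined with one atom $x\ge y^n$.*

*Proof.* Theorems 4 and 3 give undecidability with one opposite atom comparing $x$ with $y^d$, where $d=2$ and $d=32$ respectively.

For $n>d$, take $v_0=1$ and $v_1=y$. For $2\le j\le n$, compare a fresh variable $v_j$ with $y^j$ by an atom of the permitted direction. Add one opposite atom comparing $\sum_j\binom njv_j$ with $(y+1)^n$. This forces $v_j=y^j$ for all $j$, so the old opposite atom can be replaced by a linear comparison of $x$ with $v_d$.

Finally, disjunctive normal form and slack variables reduce any instance to finitely many instances whose linear part is $A\mathbf x=\mathbf b$. ∎

The next statement concerns the two classes of [15] themselves, with no mixing of directions.

**Corollary 2.** *Entailment and equivalence are co-r.e.-complete for more-than-monomial constraints, already with exponent 2. They are also co-r.e.-complete for less-than-monomial constraints, already with exponents 2 and 32. For entailment, the conclusion can be restricted to a single atom.*

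*Proof.* A counterexample can be found by search, so the problems are co-r.e.

Let $\Phi\wedge Y\le y^2$ define $R$ as in Theorem 4. The system $\Phi$ implies $Y\ge1$. With a fresh variable $v$, put $\Phi_a=\Phi\wedge(x_1=a)\wedge(Y=v+1)$. Under $\Phi_a$, the negation of $v\ge y^2$ is $Y\le y^2$. So $\Phi_a$ entails $v\ge y^2$ exactly when $a\notin R$.

Likewise, let $\Psi\wedge x\ge y^{32}$ define $R$ as in Theorem 3. Then $\Psi\wedge(x_1=a)\wedge(v=x+1)$ entails $v\le y^{32}$ exactly when $a\notin R$.

The claim about equivalence follows, because a constraint entails an atom exactly when conjoining that atom gives an equivalent constraint. ∎

The system $\Phi$ in this proof contains the inequality $Y\ge y^2$. So no algorithm decides whether a given inequality of a convex quadratic system is tight at some integer solution.

We finish with the logics of [15] that extend QFBAPA, the quantifier-free theory of finite sets with cardinalities. We read $S=f[X^n]$ as saying that $f$ maps $X^n$ onto $S$. We read $S=f^{-1}[X^n]$ as saying that $f$ maps $S$ onto $X^n$. These atoms imply $|S|\le|X|^n$ and $|S|\ge|X|^n$ respectively, which are the translations used in [15].

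**Corollary 3.** *With this reading, and with each function symbol occurring once, satisfiability over finite sets is undecidable for QFBAPA extended by either of the following kinds of top-level conjuncts:*

1. *any number of atoms $S=f^{-1}[X^2]$ and one atom $S=f[X^2]$;*
2. *any number of atoms $S=f[X^2]$ and one atom $S=f^{-1}[X^{32}]$.*

*Proof.* Represent each variable in Theorems 4 and 3 by the cardinality of its own set, and each non-linear atom by the corresponding image atom. A model then gives a numerical solution.

Conversely, a numerical solution can be chosen in which every non-linear atom is an equality. Indeed, write each one-sided atom through the encoding of $U\succeq L^2$ in Section 2.1, and take $v=|L|$ and $u=v^2$. The opposite atom is tight in every solution. Each function symbol can then be interpreted by a bijection. ∎

## 6 Conclusion

Neither NP class of [15] remains decidable when a single opposite atom of unrestricted exponent is allowed. For more-than-monomial constraints, an opposite atom of any fixed exponent $n\ge2$ suffices. For less-than-monomial constraints, any fixed $n\ge32$ suffices. In both classes, there is no complete procedure for entailment, for equivalence, or for detecting a redundant atom.

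We have not tried to minimise the exponent 32. Section 4 does not carry over to reverse systems, because it bounds variables from above by fractional powers of $y$, and our proof needs convex atoms to do so. In particular, we leave open whether less-than-monomial constraints with one atom $x\ge y^2$ are decidable.
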